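# The Price of Stepwise Refinement in Sparse Latent Class Analysis: Sharp Worst-Case Bounds for Dichotomous and Trichotomous Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class model can be made sparse after estimation by repeatedly merging, for each item, the two groups of classes that cost the least pseudo-likelihood. This stepwise search, also known as the agglomerative information bottleneck, stands in for an exhaustive search over partitions. We determine how much it can lose. For a prescribed number of levels, we study the worst-case ratio of its loss to one plus the optimal loss. The worst case is over tables with at most $K$ classes ($K\ge4$), class sizes at least one and total size at most $N$, where $N$ is large. For dichotomous items, the ratio is $\Theta(\log N)$, whatever the value of $K$. For three response categories, it is $(\log N)^{\Theta(\log\min\{K,\log N\})}$, which exceeds every fixed power of $\log N$ as $K$ grows. If there may be as many categories as classes, it is $\min\{(\log N)^{\log K},N\}^{\Theta(1)}$. The upper bounds require no sparsity, separation or positivity of the response probabilities. The lower bounds come from tables with rare responses and very unequal class sizes.

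## 1 Introduction

Latent classes are easier to interpret when many of them share the same response probabilities on an item. Chen et al. (2017) obtained such sparse estimates by regularising the marginal likelihood, and Robitzsch (2020) treated polytomous items. Xu et al. (2026) recently proposed a much cheaper route for dichotomous data. They fit an unrestricted model, form a pseudo-likelihood for each item, and merge probability levels one pair at a time. They prove consistent selection for a fixed model with interior parameters, and suggest collapsing the class distributions of a polytomous item in the same way. Their search is introduced as a substitute for maximising the pseudo-likelihood over all partitions with a given number of levels. A consistency theorem does not say how close the substitute comes on a given data set, or whether the extension to polytomous items is equally reliable.

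The same question arises well beyond latent class analysis (LCA). The search is the agglomerative information bottleneck of Slonim and Tishby (2000) and the greedy-merge algorithm used to construct polar codes (Tal and Vardy, 2013). It is also an instance of agglomerative Bregman clustering (Telgarsky and Dasgupta, 2012). Kartowsky and Tal (2017) bounded its loss by the optimal power of the number of levels, but that bound does not compare it with the best partition of the same table. The closest comparison of this kind concerns the least-squares analogue, the method of Ward (1963). Großwendt et al. (2019) proved that Ward's method is within a constant factor of optimal on the line, and that it can lose a factor $\Omega((3/2)^d)$ in dimension $d$. We know of no corresponding published result for the likelihood criterion.

In this paper, we give matching upper and lower bounds for the likelihood criterion. For dichotomous items, the search loses a factor of order $\log N$ in the worst case, so the constant-factor theorem for Ward's method does not carry over. This factor does not grow with the number of classes. A third response category allows it to be incurred repeatedly, up to order $\log\log N$ times and no more. With many categories, it can be compounded into a power of $N$.

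These losses arise because a small class is expensive to merge with a large class that almost never gives one of its responses. One cheap merge can make a group of classes incompatible with every large class, and so force a more expensive mistake later. Several of our tools have precedents. The comparison of Kullback–Leibler and Hellinger losses follows Chaudhuri and McGregor (2008). Very heavy points and the pairing of available merges are used by Großwendt et al. (2019), and packing arguments for agglomerative methods by Ackermann et al. (2014). We also use Lagrangian relaxation as in Jain and Vazirani (2001) and a moment inequality of the type due to von Bahr and Esseen (1965).

Section 2 describes the search and states the results. Section 3 constructs the worst-case tables, and Section 4 discusses the scope of the findings. The upper bounds are proved in the Supplementary Materials.

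## 2 The Stepwise Refinement

### 2.1 Item-Level Pseudo-Likelihood

Consider one item with $R$ response categories. Let $\hat\gamma_{ik}$ be the first-stage posterior probability that respondent $i$ belongs to class $k$, and put $n_{ka}=\sum_i\hat\gamma_{ik}1\{Y_i=a\}$. The pseudo-likelihood of the item is $\sum_{k,a}n_{ka}\log\beta_{ka}$, so it depends on the data only through the table $(n_{ka})$.

A *block* is a nonempty set $A$ of rows. Its counts, weight and profile are
$$n_{Aa}=\sum_{k\in A}n_{ka},\qquad w_A=\sum_a n_{Aa},\qquad \beta_A=(n_{Aa}/w_A)_{a\le R}.$$
Requiring the classes in $A$ to share one response distribution lowers the maximised pseudo-likelihood by
$$\ell(A)=\sum_{k\in A}w_k\,\mathrm{KL}(\beta_k\|\beta_A).$$
The loss of a partition is the sum of $\ell$ over its blocks. We write $L_m^*$ for the least loss among partitions with at most $m$ blocks.

**Assumption 1.** The entries $n_{ka}$ are nonnegative real numbers, $w_k\ge1$ for every $k$, and $\sum_kw_k\le N$.

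Throughout, $\Lambda=\log N$, and $N$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Stepwise Search

The search starts from single rows. At each step it merges two blocks that minimise
$$D(A,B)=\ell(A\cup B)-\ell(A)-\ell(B)=\min_q\{w_A\mathrm{KL}(\beta_A\|q)+w_B\mathrm{KL}(\beta_B\|q)\},$$
with ties broken arbitrarily. Let $L_m$ be the loss when $m$ blocks remain. For $R=2$, the cheapest pair is adjacent in the order of the profiles (Section S2), so this is Algorithm 1 of Xu et al. (2026).

**Example 1.** Consider the following dichotomous item.

| Class | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Positive responses | 0 | 1 | 6 | 1000 |
| Negative responses | 1000 | 6 | 1 | 0 |

Merging classes 1 and 2, or classes 3 and 4, costs 5.04, and $L_2^*=10.09$. The search instead merges classes 2 and 3, at cost 3.96. The resulting block fits neither large class, and $L_2=36.06$.

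Write $s_A=(\sqrt{\beta_{Aa}})_{a\le R}$, and $\phi_A(z)=w_A|s_A-z|^2$ for $z\in\mathbb R^R$. Let $\psi(x,y)=x\log(x/y)-x+y$. Elementary calculus gives
$$(\sqrt x-\sqrt y)^2\le\psi(x,y)\le C\{1+\log_+(x/y)\}(\sqrt x-\sqrt y)^2,\tag{1}$$
and $\psi(x,y)/(\sqrt x-\sqrt y)^2\to2$ as $x/y\to1$.

**Lemma 1.** *Let $A,B$ be disjoint blocks, and put $w=w_A+w_B$, $x=n_{Aa}$ and $y=n_{Ba}$.*

*(a) We have $D(A,B)=\sum_aD_a\le w\log2$, where*
$$D_a=\min_{q\ge0}\{w_A\psi(\beta_{Aa},q)+w_B\psi(\beta_{Ba},q)\}=x\log\frac w{w_A}+y\log\frac w{w_B}-x\log\frac{x+y}x-y\log\frac{x+y}y .$$

*(b) With $H_a=(w_Aw_B/w)(s_{Aa}-s_{Ba})^2$, we have $H_a\le D_a\le C\Lambda H_a$. Moreover, $D_a=(2+o(1))H_a$ as $\beta_{Aa}/\beta_{Ba}\to1$, uniformly in the weights.*

*(c) If $x\ge1\ge y$, then $D(A,B)\ge x\{\log(w_B/w_A)-2\}$.*

*(d) Disjoint blocks $A_i\subseteq X$ satisfy $\sum_i\phi_{A_i}(s_X)\le\sum_iw_{A_i}\mathrm{KL}(\beta_{A_i}\|\beta_X)\le\ell(X)$.*

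*Proof.* The minimum in (a) is attained at $q=(x+y)/w$. Part (b) follows from (1) and the limit stated after it. For its upper bound, take $\sqrt q$ to be the weighted mean of $s_{Aa}$ and $s_{Ba}$, so that both probabilities are at most $N^2q$. For (c), the two subtracted terms in (a) total at most $(x+y)\log2\le2x$. Part (d) follows from (1) and convexity. ∎

In particular, for every $z$,
$$D(A,B)\le C\Lambda\{\phi_A(z)+\phi_B(z)\},\qquad D(A,B)\le C\Lambda\,w_A\|\beta_A-\beta_B\|_1.\tag{2}$$

### 2.3 Theoretical Results

Define
$$\alpha(R,K,N)=\sup\frac{L_m}{1+L_m^*}.$$
The supremum is over tables satisfying Assumption 1 with at most $K$ rows and $R$ columns, over all $m$, and over all ways of breaking ties. The following results hold for every $K\ge4$ and all large $N$.

**Theorem 1** (dichotomous items). *We have*
$$c\log N\le\alpha(2,K,N)\le C\log N.$$
*In fact, $L_m\le C(\log N)L_m^*$ for every $m$ and every two-column table satisfying Assumption 1.*

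**Theorem 2** (trichotomous items). *With $K'=\min\{K,\log N\}$,*
$$(\log N)^{c\log K'}\le\alpha(3,K,N)\le(\log N)^{C\log K'}.$$
*In particular, $\sup_K\alpha(3,K,N)=\exp\{\Theta((\log\log N)^2)\}$.*

**Theorem 3** (general items). *For every $R$,*
$$\alpha(R,K,N)\le\min\{(\log N)^{\log K},N\}^{C}.$$
*If $R\ge K$, the reverse inequality holds with $c$ in place of $C$.*

Theorem 1 gives a guarantee for the whole path of candidate models, uniformly in the number of classes. Since $\alpha$ is nondecreasing in $R$, Theorem 2 shows that a guarantee polylogarithmic in $N$ and uniform in $K$ exists only for dichotomous items. Theorems 2 and 3 together give $\alpha(R,K,N)=(\log N)^{\Theta(\log K)}$ for every $R\ge3$ when $K\le\log N$.

## 3 Worst-Case Tables

We now prove the lower bounds. Each table has small *ordinary* rows, and for each of them a large *guard* row with almost the same profile. Every guard has at most one response in category 1 or at most one in category 2. By Lemma 1(c), it repels any small block with many responses in both categories.

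The tables in Sections 3.1 and 3.2 have positive integer entries, and every such table is the exact output of a first-stage fit. To see this, add for each row a binary item indicating membership of that row. The empirical distribution is then itself a latent class model. A product distribution supported on the indicator patterns is supported on just one of them, so the maximum likelihood posteriors reproduce the rows.

### 3.1 Two Categories

Take the rows $(1,M)$, $(1,j)$, $(j,1)$ and $(M,1)$, where $M=\lfloor N/3\rfloor$ and $j=\lfloor\Lambda/4\rfloor$. By Lemma 1, merging the two inner rows costs at most $0.4\Lambda$. Merging an inner row with an outer row costs at least $(1-o(1))\Lambda$, and merging the outer rows costs at least $cM$.

The inner rows are therefore merged first. By Lemma 1(c), the next merge costs at least $c\Lambda^2$. On the other hand, pairing each inner row with its outer neighbour gives $L_2^*\le C\Lambda$, by (2). This proves the lower bound in Theorem 1.

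### 3.2 Three Categories

**Construction.** Let $g=\lceil\Lambda^{1/2}\rceil$, and let $h\ge1$ be the largest integer with $2^{h+1}\le\min\{K,\Lambda^{1/4}\}$. Put
$$r=2^h,\qquad G=2g^{h+1},\qquad Q=G^{C_0},\qquad M=Q^{3rg},$$
where $C_0$ is a large integer constant. Note that $g\ge2r$.

For $0\le k<r$, let $v(k)$ be the exponent of 2 in $k$, with $v(0)=h$. Ordinary row $k$ has weight $w_k=Q^{r-k}$. If $k$ has an even number of binary ones, its major category is 1 and its minor category is 2. Otherwise these roles are reversed. The row has $g^{v(k)+1}$ major responses and one minor response. Its guard has weight $Mw_k$, with $Mg^{v(k)+1}$ major responses and one minor response. All other responses are in category 3. The logarithm of the total weight is at most $5rg\log Q\le\Lambda$.

**Merge costs.** For a block $A$ of ordinary rows, put $\sigma_A=n_{A1}+n_{A2}$. Let $B(k,j)=\{k,\dots,k+2^j-1\}$, where $2^j$ divides $k$. This block has three properties.

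1. Its counts in categories 1 and 2 are both at least $g^j$. For $j\ge1$, this holds because rows $k$ and $k+2^{j-1}$ have opposite major categories.
2. If $v(k)=j$, then $\sigma\le g^{j+1}+2rg^j\le2g^{j+1}$. In particular, $\sigma\le G$ for every ordinary block.
3. If $v(k)>j$, then $\sigma\ge g^{j+2}$.

Suppose that the least index of an ordinary block $A$ exceeds that of an ordinary block $B$ by $d\ge1$. In Lemma 1(a), $\log(w/w_A)=d\log Q+O(1)$. For $a=1,2$, the other three terms of $D_a$ are $O(x\log G)$. Also $D_3\le Cw_A|\beta_{A3}-\beta_{B3}|\le C\sigma_A$, because both probabilities are at least $1/2$. For large $C_0$, it follows that
$$0.9\,\sigma_Ad\log Q\le D(A,B)\le1.1\,\sigma_Ad\log Q.\tag{3}$$

The guard of row $k$ has probability at least $1/w_k$ in its major category, while every heavier guard has probability at most $1/(4w_k)$ there. By Lemma 1(b), merging two guards costs at least $M/8>2rg^{h+1}\log Q$.

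**The run.** We show that, in stages $j=0,\dots,h-1$, the search merges the sibling pairs $B(k,j)$ and $B(k+2^j,j)$, where $2^{j+1}$ divides $k$. By (3), any pending sibling merge in stage $j$ costs at most $1.1rg^{j+1}\log Q$. No other merge can be the cheapest:

- An ordinary pair whose lighter member starts at an index with $v>j$ costs at least $0.9g^{j+2}\log Q$.
- Any other ordinary non-sibling pair has $d\ge2^{j+1}$. By (3), it costs more than the sibling merge of its lighter member.
- A merge involving a guard costs at least $2rg^{j+1}\log Q$, by Lemma 1(c) and the bound for two guards.

After the last stage there are $r$ guards and one ordinary block. The next merge shows that $L_r\ge2rg^{h+1}\log Q$.

Now pair each ordinary row with its guard. Applying (2) with the actual total weight in place of $N$ gives $L_r^*\le Cr^2g\log Q$. The ratio is therefore at least $c(g/2)^h\ge\Lambda^{h/3}$. Since $h\ge c\log K'$, this proves the lower bound in Theorem 2.

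### 3.3 Many Categories

Section 3.2 covers $K<32$. For $K\ge32$, let $g=\Lambda^{1/5}$ and $\bar g=g/(g-1)$. Let $h\ge2$ be the largest integer with $2\cdot4^h\le K$ and $h\le c_0\Lambda/\log\Lambda$, where $c_0$ is a small constant.

**Construction.** Form a binary tree whose root has label $(h,h)$. A node labelled $(i,j)$ with $i,j\ge1$ has children labelled $(i-1,j)$ and $(i,j-1)$. The other nodes are leaves. These $r\le4^h$ leaves are the ordinary rows, and each node is identified with the block of leaves below it.

A node $B$ labelled $(i,j)$ has counts $g^i\bar g^j$ and $\bar g^ig^j$ in categories 1 and 2. These counts are additive over children, because $1/g+1/\bar g=1$. Let $y_B$ be the smaller count, and let $w_B$ be $F=rg^{10}$ times their sum. Each child $A$ of $B$ satisfies
$$y_B/g\le y_A\le(1-1/g)y_B,\qquad w_A\ge w_B/g.\tag{4}$$

For each internal node $B$, add two categories in which row $k$ has probabilities $\pi(1\pm\zeta_{kB})$, where $\pi=(1-1/F)/(2r-2)$. The numbers $\zeta_{kB}$ vanish outside $B$, are constant on each of its children $A_1,A_2$, and have weighted mean zero. Their difference $\delta_B$ between the children is fixed by
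$$\pi\delta_B^2=t_B(1/w_{A_1}+1/w_{A_2}),\qquad t_B=g^3y_B .$$
By (4), $|\zeta_{kB}|\le2g^{-3}$.

The guard of a row has weight $e^{3g^4}w_{\rm root}^2$. Its profile is that of the row, with the probability of the smaller of categories 1 and 2 moved to the larger. The table has $2r\le K$ rows and $2r$ columns. Its total weight is at most $N$ if $c_0$ is small.

**Merge costs.** For a node $A$, let $\zeta_A$ be the weighted mean of the vectors $(\zeta_{kB})_B$ over $k\in A$. Let disjoint nodes $A,A'$ descend from, or equal, the two children $A_0,A_0'$ of a node $B_0$. Then
$$\pi|\zeta_A-\zeta_{A'}|^2=t_{B_0}\Big(\frac1{w_{A_0}}+\frac1{w_{A_0'}}\Big)+\sum t_B\Big(\frac1{w_E}-\frac1{w_B}\Big).$$
The sum is over parent–child pairs $(B,E)$ on the paths from $A_0$ to $A$ and from $A_0'$ to $A'$. The coefficients add up to $1/w_A+1/w_{A'}$. By Taylor expansion of $\psi$, the added categories therefore contribute to $D(A,A')$ a weighted average of these $t_B$, multiplied by $1+O(g^{-3})$.

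For the two children of $B$, categories 1 and 2 contribute at most $y_B\log g$. Indeed, their contribution is the cost of merging the rows of a $2\times2$ table. This equals the cost of merging its columns, whose profiles are $(1/g,1-1/g)$ and $(1-1/g,1/g)$.

**The run.** Suppose that all current ordinary blocks are nodes, and let $t^*$ be the least $t_B$ among nodes not yet formed. By (4), a node attaining $t^*$ has both children present. Merging them costs at most $t^*\{1+O(g^{-3}\log g)\}$.

For non-siblings, (4) shows that at least a fraction $1/g$ of the weighted average falls on nodes with an unformed child. Such nodes have $t_B\ge(1+1/g)t^*$. A non-sibling merge therefore costs at least $t^*\{1+g^{-2}-O(g^{-3})\}$, which is larger.

Every current ordinary block $A$ has $t^*\le g^4y_A$, whereas merging it with a guard costs more than $2g^4y_A$. The added categories make any merge of two guards cost at least $e^{3g^4}w_{\rm root}/3>2g^4y_{\rm root}$.

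The search thus builds the whole tree first, and $L_r\ge2g^4(g\bar g)^h$. Every leaf has $y\le\bar g^h$, so (2) gives $L_r^*\le C\Lambda(4\bar g)^h$. The ratio is at least $c(g/4)^h/g\ge\Lambda^{ch}$, which proves the lower bound in Theorem 3.

## 4 Discussion

The stepwise search behaves differently on dichotomous and polytomous items. With two categories, the ordering of the classes prevents the logarithmic loss from being compounded. A third category removes this protection. The additional loss comes from the greedy rule rather than from nesting the candidate models: a constant-factor $k$-means hierarchy (Lin et al., 2010) applied to the vectors $s_k$ is within $O(\log N)$ of optimal for every $R$, by the Hellinger comparison. For dichotomous items, dynamic programming gives the exact optimum if nesting is not required (Kurkoski and Yagi, 2014).

Our lower bounds concern a prescribed number of levels, and make no claim about the model finally chosen by an information criterion. They use probabilities and class proportions that tend to zero, so they do not conflict with the consistency theorem of Xu et al. (2026).

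For fixed $R\ge4$, our bounds no longer match once $K$ exceeds every power of $\log N$. The proof of Theorem 2 uses the fact that few blocks can have two small counts, and this fails with four categories. The order of $\alpha$ in that range is not determined here.

## Supplementary Materials

### S1 A Clock for the Search and the Upper Bound in Theorem 3

For $t\ge0$, let $\mathcal P(t)$ be the first partition of the run in which every available merge costs more than $t$. Let $b(t)$ be its number of blocks and $W(t)$ its loss. For $X\in\mathcal P(t)$ and $u\le t$, the blocks of $\mathcal P(u)$ inside $X$ are the *pieces of $X$ at time $u$*, and $b_X(u)$ is their number.

Every merge made before $\mathcal P(u)$ is reached costs at most $u$. Hence
$$L_m\le\int_0^\infty(b(t)-m)_+\,dt,\qquad\ell(X)\le\int_0^t(b_X(u)-1)\,du.\tag{5}$$
This does not require the merge costs to be monotone.

For a finite nonempty set $S\subset\mathbb R^R$ of centres, define
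$$\operatorname{cost}(S)=\sum_kw_k\operatorname{dist}(s_k,S)^2,\qquad e(t)=b(t)-|S|,\qquad V(t)=\operatorname{cost}(S)+\int_0^te(u)_+\,du.$$
By Lemma 1(d), some set of at most $m$ centres has cost at most $L_m^*$. By (5),
$$W(t)+\operatorname{cost}(S)+te(t)\le V(t)\quad\text{whenever }e(t)>0.\tag{6}$$

**Lemma 2.** *There is a constant $C$ such that, with $\lambda=C\Lambda$, we have $V(\lambda t)\le\frac78\lambda V(t)$ for every $S$ and $t>0$.*

*Proof.* If $e(t)\le0$, then $V(\lambda t)=V(t)$. Otherwise put $E=V(t)/t\ge e(t)$. By Lemma 1(d) and (6),
$$\sum_{A\in\mathcal P(t)}w_A\operatorname{dist}(s_A,S)^2\le2W(t)+2\operatorname{cost}(S)\le2V(t).$$
At most $E/4$ of these terms exceed $8t$. Among the other blocks, we can form at least $(e(t)-E/4)/2$ disjoint pairs that share a nearest centre. By (2), each pair costs at most $\lambda_0t$, where $\lambda_0=C\Lambda\ge1$.

No such pair survives intact in $\mathcal P(\lambda_0t)$, and one merge disturbs at most two pairs. Therefore
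$$e(\lambda_0t)\le e(t)-\tfrac14(e(t)-E/4)\le\tfrac{13}{16}E.$$
It follows that $V(\lambda t)\le V(t)(1+\lambda_0+13\lambda/16)$. Take $\lambda=16(1+\lambda_0)$. ∎

Now choose $S$ with $|S|\le m$ and $\operatorname{cost}(S)\le L_m^*$, and take any $t_0>L_m^*/K$. Then $V(t_0)\le2Kt_0$. By Lemma 2, $V(t)<t$ at $t=\lambda^jt_0$ for some $j\le C\log K$. Hence $e(t)\le0$, and (5) gives $L_m\le V(t)<\lambda^jt_0$. Letting $t_0$ decrease to $L_m^*/K$, we obtain
$$L_m\le\Lambda^{C\log K}L_m^*.\tag{7}$$
Also $L_m\le N^2$, since there are fewer than $N$ merges and each costs at most $N$. This completes the proof of Theorem 3. ∎

### S2 The Upper Bound in Theorem 1

Identify each profile with its probability of a positive response. Rows with equal profiles are merged first, at no cost. There is an optimal partition that keeps them together and consists of intervals in the order of the profiles (Kurkoski and Yagi, 2014). We may thus assume that the profiles are distinct. We call the optimal intervals *cells*.

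**Order structure.** Suppose that $\beta_A<\beta_E<\beta_B$. If $\beta_E\le\beta_{A\cup B}$, then
$$D(A,E)\le w_A\mathrm{KL}(\beta_A\|\beta_E)\le w_A\mathrm{KL}(\beta_A\|\beta_{A\cup B})<D(A,B).$$
Otherwise, symmetrically, $D(E,B)<D(A,B)$. The search therefore merges only adjacent intervals. For adjacent intervals $A<B$,
$$D(A,B)=\int_{\beta_A}^{\beta_B}\min\{w_A(x-\beta_A),\,w_B(\beta_B-x)\}\frac{dx}{x(1-x)}.$$
So the cost of removing a cut cannot decrease when the blocks on either side grow.

For a cell $O$, let $p_O(t)$ count the cuts of $\mathcal P(t)$ whose two adjacent blocks both lie in $O$. At most $p_O(t)+3$ blocks meet $O$. We claim that
$$\int_0^\infty p_O(t)\,dt\le3\ell(O).\tag{8}$$
Let $M_1<M_2<\cdots$ be the maximal blocks of the run contained in $O$. A cut inside some $M_i$ is counted only while $t$ is below its eventual cost, and these costs total at most $\ell(O)$. The cut between $M_i$ and $M_{i+1}$ is counted only while $t<\ell(M_i\cup M_{i+1})$. These quantities total at most $2\ell(O)$, by superadditivity of $\ell$. This proves (8).

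**Owners.** Fix $u>0$. Call a cell *costly* if $\ell(O)>u$, and *calm* if neither it nor a neighbouring cell is costly. A cell that is not costly contains at most one block of $\mathcal P(u)$. By (5) and (8), a block of $\mathcal P(u)$ lying within two adjacent cells that are not costly has loss at most $8u$.

Let $C_1$ be a large constant, and give each block of $\mathcal P(C_1u)$ an *owner*. If the block contains a cell, choose such a cell. Otherwise it meets at most two cells, and we choose one carrying at least half its weight. Blocks with a common owner are consecutive. If there are several of them, they are all of the second kind.

*Claim.* Suppose that adjacent blocks $A<B$ have the same calm owner $O$, with $\beta_O\le1/2$. Then $B$ extends beyond the right end of $O$ and has at most $Cu$ positive responses.

To prove this, follow the run from $\mathcal P(u)$ to $\mathcal P(C_1u)$. Each of $A$ and $B$ starts with at most three pieces, so at most four merges occur inside them. Let $A'\subseteq A$ and $B'\subseteq B$ be the current blocks adjacent to their common cut. Let $v$ be $u$ plus the current loss inside $A\cup B$. Initially $v\le49u$.

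The block $A'$ either lies in $O$ or contains $A\cap O$. In both cases at least half its weight lies in $O$, and the same is true of $B'$. Lemma 1(d) then gives $\phi_E(s_O)\le4v$ for $E=A',B'$.

We bound $D(A',B')$ by $\sum_Ew_E\mathrm{KL}(\beta_E\|\beta_O)$, splitting each divergence into two $\psi$ terms. By (1), the negative-response term is at most $Cv$, since $\beta_O\le1/2$. So is the positive-response term when $\beta_E\le4\beta_O$. If $\beta_E>4\beta_O$ but $E$ does not extend to the right of $O$, then $\beta_O<\beta_E\le\beta_{E\cap O}$, and that term is at most $2\ell(O)$.

Thus $D(A',B')\le Cv$, except when $B'$ extends beyond $O$ and $\beta_{B'}>4\beta_O$. Until this exception occurs, every merge costs at most $Cv$, so $v\le C_2u$ with $C_2$ independent of $C_1$. Since $D(A,B)>C_1u$, the exception must occur if $C_1$ is large.

At its first occurrence, $B\cap O\subseteq B'$ has at most $4\phi_{B'}(s_O)\le16C_2u$ positive responses. Finally, $\ell(B)\le24u+2C_1u$, and $B\cap O$ carries at least half the weight of $B$. By Lemma 1(d), $B$ has at most $4\{16C_2u+\ell(B)\}$ positive responses. This proves the claim.

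A symmetric claim holds when $\beta_O>1/2$. By (2), merging the block $B$ of the claim with any block to its left costs at most $C\Lambda u$. Hence $B$ is not a block of $\mathcal P(t)$, where $t=C_3\Lambda u$ and $C_3$ is large.

**Counting.** Each cell that owns a block marks one of them: the leftmost if $\beta_O\le1/2$, and the rightmost otherwise. Consider $Z\in\mathcal P(t)$ that meets only calm cells. If $Z$ contains a marked block, assign to $Z$ the cell that marked it.

Otherwise, the claim shows that each piece of $Z$ at time $C_1u$ is of one of two types. It either shares its owner with its left neighbour and extends beyond the owner to the right, or is the mirror image of this. By the choice of $t$, $Z$ has two consecutive pieces $B<B'$.

These two cannot share an owner, because one of them would then extend beyond that owner towards the other. So $B$ is of the first type and $B'$ of the second, and each extends beyond its owner towards the other. There is therefore a cell strictly between their owners. This cell lies in $B\cup B'$ and owns no block. Assign it to $Z$.

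The assignment is injective, so at most $m$ blocks of $\mathcal P(t)$ meet only calm cells. Consequently,
$$b(t)-m\le\sum_Op_O(t)+9\,\#\{O:\ell(O)>t/(C_3\Lambda)\}.$$
Integrating, and using (5) and (8), gives $L_m\le(3+9C_3\Lambda)L_m^*$. ∎

### S3 The Upper Bound in Theorem 2

Let $R=3$. In view of (7), it remains to prove that $L_m\le\Lambda^{C\log\Lambda}(1+L_m^*)$.

We will choose parameters $\varepsilon,\theta,\Gamma$ as fixed powers of $\Lambda$. The symbol $P$ denotes a factor at most $\Lambda^C$, with $C$ independent of these choices. The symbol $P_*$ denotes a fixed power of $\Lambda$ that may depend on them. Both may change from line to line.

**Lemma 3.** *For $t>0$, $M\ge1$ and $z\in\mathbb R^3$, at most $C\Lambda^2M$ blocks $A\in\mathcal P(t)$ satisfy $\phi_A(z)\le Mt$. For $X\in\mathcal P(t)$ and $0<u\le t$,*
$$\ell(X)\le C\Lambda^4t,\qquad b_X(u)\le P\sqrt{t/u}.$$

*Proof.* Consider the blocks with $\phi_A(z)\le Mt$ and weights in $[v,2v)$. Their vectors $s_A$ lie on the two-dimensional unit sphere, within distance $\sqrt{Mt/v}$ of $z$. By Lemma 1(b), they are at least $c\sqrt{t/(\Lambda v)}$ apart. There are thus at most $C\Lambda M$ of them, and there are $O(\Lambda)$ dyadic weight ranges.

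By Lemma 1(d), at least half the pieces of $X$ at time $u$ have $\phi(s_X)\le2\ell(X)/b_X(u)$. The first assertion gives $b_X(u)\le C\Lambda^2\{1+\sqrt{\ell(X)/u}\}$. By (5), $\ell(X)\le C\Lambda^2\{t+\sqrt{t\ell(X)}\}$. Both bounds follow. ∎

Call $X\in\mathcal P(t)$ *regular* if each of its counts is either *large* (at least $\Gamma t$) or *small* (at most $t/\Gamma$). The next lemma says that a regular block cannot have a much heavier block close to each of its substantial pieces.

**Lemma 4.** *Let $\varepsilon$ be a sufficiently small fixed power of $\Lambda$, let $\theta=\varepsilon^{19}$, and let $\Gamma$ be any sufficiently large fixed power. Every regular $X\in\mathcal P(t)$ has a piece $Y$ at time $\varepsilon t$, with $w_Y\ge\theta w_X$, such that*
$$|s_Z-s_Y|^2>\Lambda^5\varepsilon t/w_Y\quad\text{for all }Z\in\mathcal P(t)\text{ with }w_Z\ge\Gamma w_X.$$

*Proof.* Call $A\subseteq X$ *heavy* if $w_A\ge\theta w_X$, and *light* otherwise. Suppose that each heavy piece $Y$ has a block $Z$ violating the conclusion.

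*Step 1: a bound on each merge.* By Lemma 3, $Z$ has a piece at time $\varepsilon t$ of weight at least $\sqrt\varepsilon\,w_Z/P$. At any step between $\mathcal P(\varepsilon t)$ and $\mathcal P(t)$, let $Z'$ be the current block containing this piece. It is disjoint from $X$. For large $\Gamma$, Lemmas 1(d) and 3 give $|s_{Z'}-s_Z|^2\le\varepsilon t/w_X$, and hence
$$|s_{Z'}-s_Y|^2\le P\varepsilon t/w_Y.\tag{9}$$

For heavy $A$, both $|s_A-s_X|^2$ and $|s_{Z'}-s_X|^2$ are at most $Pt/(\theta w_X)$. In each large category, the probabilities of $A$ and $Z'$ are therefore $1+o(1)$ times that of $X$, uniformly as $N\to\infty$. In each small category, $n_{Aa}\le\varepsilon t$.

Let $\bar s_A=w_A^{-1}\sum_{k\in A}w_ks_k$. The difference $s_{Aa}^2-\bar s_{Aa}^2$ is a variance, and is at most $\ell(A)/w_A$. Thus, for heavy $A$ and large $\Gamma$,
$$w_A(s_{Aa}-\bar s_{Aa})^2\le\min\{n_{Aa},\,\ell(A)^2/n_{Aa}\}\le\varepsilon t.\tag{10}$$

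Descend the merge tree from $X$, stopping at light blocks and at pieces at time $\varepsilon t$. This gives at most $P\varepsilon^{-1/2}$ leaves. For an internal node $B$ with children $A_1,A_2$, put
$$E_B=\frac{w_{A_1}w_{A_2}}{w_B}|\bar s_{A_1}-\bar s_{A_2}|^2\le\ell(B)\le Pt.$$

Suppose that both children are heavy. Let $A$ be either of them, and let $Y\subseteq A$ be a heavy leaf. By Lemma 1(b), (10) and the greedy choice,
$$\sqrt{E_B}\le(1+o(1))\sqrt{D(A_1,A_2)/2}+C\sqrt{\varepsilon t},\qquad D(A_1,A_2)\le D(A,Z').$$
Apply Lemma 1(b) to $D(A,Z')$, using its asymptotic form in the large categories and its upper bound in the small ones. With (9), this gives
$$D(A,Z')\le(2+o(1))w_A|s_A-s_{Z'}|^2+Pw_A\varepsilon t/w_Y .$$
Using (9) and (10) once more,
$$\sqrt{E_B/w_A}\le(1+o(1))|\bar s_A-\bar s_Y|+\eta_Y,\tag{11}$$
where $\eta_Y=P\sqrt{\varepsilon t/w_Y}$.

For a light leaf $Y\subseteq A$, (11) holds trivially with $\eta_Y=P\sqrt{t/w_Y}$. Since $D(X,Z)>t$, it also holds for $A=X$ with $t/2$ in place of $E_B$.

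*Step 2: a subadditive quantity.* Put $p=1.9$ and $\kappa=2^{2-p}$. The map $x\mapsto|x|^{p-2}x$ is Hölder continuous with exponent $p-1$ and constant $\kappa$. Indeed, after squaring that inequality and fixing the two norms, its left side is affine and its right side is concave in the inner product. It therefore reduces to the elementary collinear case. Integration gives
$$|x+y|^p\le|x|^p+p|x|^{p-2}\langle x,y\rangle+\kappa|y|^p.\tag{12}$$

Define
$$I_B=\sum_{i=1}^2w_{A_i}|\bar s_{A_i}-\bar s_B|^p,\qquad F(A)=\sum_{\text{internal }B\subseteq A}I_B+\sum_{\text{leaves }Y\subseteq A}w_Y(\Lambda\eta_Y)^p.$$
Apply (12) at every split below $A$, with $x=\bar s_B-\bar s_A$ and $y=\bar s_{A_i}-\bar s_B$. The linear terms cancel, so $\sum_{Y\subseteq A}w_Y|\bar s_Y-\bar s_A|^p\le\kappa F(A)$. Minkowski's inequality applied to (11) now gives
$$w_A^{1-p/2}E_B^{p/2}\le(\kappa+o(1))F(A),\qquad F(X)\ge c\,w_X^{1-p/2}t^{p/2}.\tag{13}$$

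With $q_i=w_{A_i}/w_B$, direct calculation gives
$$I_B=(q_1^{p-1}+q_2^{p-1})(q_1q_2w_B)^{1-p/2}E_B^{p/2}\le\kappa\min_iw_{A_i}^{1-p/2}E_B^{p/2}.$$
Since $\kappa^2<1.15$, we obtain $I_B\le1.17\min_iF(A_i)$ when both children are heavy.

The function $(1+x^{3/5})^{5/3}$ is concave, and $2^{5/3}>3.17$. It is therefore at least $1+2.17x$ on $[0,1]$. Hence
$$F(B)^{3/5}\le F(A_1)^{3/5}+F(A_2)^{3/5}.$$
If a child $A_i$ is light, it is a leaf and $I_B\le F(A_i)$. The same inequality then holds with that child counted twice.

Iterating, $F(X)^{3/5}\le2\sum_YF(Y)^{3/5}$. Together with (13), this yields
$$1\le P\varepsilon^{-1/2}(\varepsilon^{0.57}+\theta^{0.03})\le P\varepsilon^{0.07}.$$
This is false when $\varepsilon$ is a sufficiently small power of $\Lambda$. ∎

Now let $\tau>0$, and let $S$ minimise $\operatorname{cost}(S)+\tau|S|$. Assign each row to a nearest centre, and let $O_z$ be the set of rows assigned to $z$, with weight $w_z$. By optimality, $z$ is the weighted mean of the vectors $s_k$ in $O_z$. Comparing with the solution that deletes $z$ and moves its rows to another centre gives
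$$w_z|z-z'|^2\ge\tau\qquad(z'\in S,\ z'\ne z).\tag{14}$$

**Lemma 5.** *There is a fixed power $P_0$ of $\Lambda$ such that, for $0<t\le\tau/P_0$,*
$$t\,e(t)\le P_*\{\operatorname{cost}(S)+t\}+2W(t)/\Lambda.$$

*Proof.* Put $t_1=t/\Gamma^5$ and $o_X=\sum_{k\in X}w_k\operatorname{dist}(s_k,S)^2$. The value of $P_0$ is chosen last.

*Step 1: most regular blocks are anchored.* Let $u\in\{t,t_1\}$. Say that $X\in\mathcal P(u)$ is *anchored* at $z\in S$ if $w_z\le P_*w_X$ and $\phi_X(z)\le P_*u$, for a sufficiently large $P_*$. We claim that at most
$$\frac{\operatorname{cost}(S)}{\varepsilon u}+\frac{W(u)+\operatorname{cost}(S)}{\Lambda t}\tag{15}$$
regular blocks are not anchored.

The first term accounts for the blocks with $o_X>\varepsilon u$. For any other regular $X$, take $Y$ from Lemma 4, and let $z$ be the centre nearest to $s_Y$. Then
$$\phi_Y(z)\le2\ell(Y)+2o_Y\le C\Lambda^4\varepsilon u,\qquad\phi_X(z)\le Pu/\theta.$$
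By Lemma 3, each centre arises in this way from at most $P_1=P/\theta$ blocks.

Let $A(k)\in\mathcal P(u)$ be the block containing row $k$, and put $\Psi_z=\sum_{k\in O_z}w_k|s_{A(k)}-z|^2$. We have $\sum_z\Psi_z\le2W(u)+2\operatorname{cost}(S)$. The second term of (15) therefore accounts for the blocks whose centre has $\Psi_z>2\Lambda P_1t$.

For any remaining centre, at least half the weight of $O_z$ lies in blocks $Z$ with $|s_Z-z|^2\le4\Lambda P_1t/w_z$. Either one of these has weight at least $w_z$, or Lemma 3 shows that there are at most $P_*$ of them. In both cases, one has $w_Z\ge w_z/P_*$.

If $w_z/w_X$ exceeded a sufficiently large fixed power of $\Lambda$, this block would satisfy $w_Z\ge\Gamma w_X$ and $|s_Z-z|^2\le\varepsilon u/w_Y$. That contradicts the choice of $Y$. So $X$ is anchored, proving (15).

*Step 2: choosing a centre.* Discard $X\in\mathcal P(t)$ in any of the following cases:

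- $o_X>t/\Gamma$;
- $X$, or one of its pieces at time $t_1$, is regular but not anchored;
- one of its pieces at time $t_1$ has two counts below $\Gamma t$.

A piece with two counts below $\Gamma t$ has $\phi\le4\Gamma t$ at one of the three coordinate unit vectors. By Lemma 3, there are at most $P_*$ such pieces. In total we discard at most
$$P_*\{\operatorname{cost}(S)/t+1\}+2W(t)/(\Lambda t)$$
blocks. It suffices to show that every remaining $X$ has $\phi_X(z)\le t/\Lambda^2$ for some centre $z$, because (2) then prevents two of them from sharing that centre.

If $X$ is regular, let $z$ be its anchor. Otherwise exactly one category $a$ has a count below $\Gamma t$, and $n_{Xa}>t/\Gamma$. In that case, call a piece $Y$ at time $t_1$ *rich* if $n_{Ya}\ge\Gamma t_1$. For large $\Gamma$, the other pieces have total count at most
$$P\sqrt{t/t_1}\,\Gamma t_1<t/\Gamma$$
in category $a$, so rich pieces exist. Their other two counts are at least $\Gamma t$, since $X$ was not discarded. They are therefore regular and anchored.

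By Lemmas 1(d) and 3, each of their anchors satisfies $w_z|s_X-z|^2\le P_*t$. For large $P_0$, (14) forces these anchors to coincide, and we take this centre as $z$. In both cases,
$$w_z\le P_*w_X,\qquad w_z|s_X-z|^2\le P_*t.$$

*Step 3: the chosen centre is close.* Put $X^\circ=X\setminus O_z$ and $X'=X\cap O_z$. By (14), each row $k\in X^\circ$ has $|s_k-z|\ge\frac12\sqrt{\tau/w_z}$, and hence $|s_k-s_X|\ge\frac14\sqrt{\tau/w_z}$. Thus $w_{X^\circ}\le16\ell(X)w_z/\tau$. For large $P_0$, this is at most $\Gamma^{-2}w_X$, and at most $\Gamma^{-2}w_Y$ for each rich piece $Y$.

Fix any category $a$, and write $n=n_{Xa}$ and $n^\circ=n_{X^\circ a}$. Lemma 1(d) gives
$$n^\circ\le2\Gamma^{-2}n+2\ell(X).\tag{16}$$
If $X^\circ$ is nonempty, then $\beta_{X'}-\beta_X=(w_{X^\circ}/w_{X'})(\beta_X-\beta_{X^\circ})$ and
$$(\beta_{Xa}-\beta_{X^\circ a})^2\le2(\beta_{Xa}+\beta_{X^\circ a})\,\ell(X)/w_{X^\circ}.$$
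Since $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/x\}$, it follows that
$$w_X(s_{Xa}-s_{X'a})^2\le C(\Gamma^{-2}n+n^\circ)\min\{1,\ell(X)/n\}.\tag{17}$$
This also holds when $X^\circ$ is empty.

The right side of (17) is at most $Pt/\Gamma$ if $n\le t/\Gamma$, and also, by (16), if $n\ge\Gamma t$. In the intermediate case, apply (16) to each rich piece in place of $X$. This gives
$$n^\circ\le t/\Gamma+2\Gamma^{-2}n+P\sqrt{t/t_1}\,t_1\le Pt/\Gamma,$$
so the same bound holds.

Finally, $s_{X'a}$ is the weighted root mean square of the numbers $s_{ka}$ over $X'$, and $z_a\ge0$. The triangle inequality in $L^2$ gives $\phi_{X'}(z)\le o_X\le t/\Gamma$. Hence $\phi_X(z)\le Pt/\Gamma\le t/\Lambda^2$ for large $\Gamma$. ∎

**Completion of the proof.** Since there are at most $N$ rows, $V(1/N)\le\operatorname{cost}(S)+1$. Also, $V$ is constant on $[N,\infty)$. By Lemma 5 and (6), for almost every $t\le\tau/P_0$,
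$$V'(t)\le P_*\{\operatorname{cost}(S)/t+1\}+\frac{2V(t)}{\Lambda t}.$$
The integral of $2/(\Lambda t)$ over $[1/N,N]$ equals 4. Gronwall's inequality therefore gives $V(\tau/P_0)\le P_*\{\operatorname{cost}(S)+\tau+1\}$. Since $V$ is concave and nonnegative, $V(\tau)$ satisfies the same bound with a larger $P_*$, which does not depend on $\tau$.

Let $T=\sup\{t:b(t)>m\}$. We may assume that $T>0$, since otherwise $L_m=0$. Put $U=\int_0^T(b(t)-m)\,dt$, so that $L_m\le U$ and $T\le U$.

Choose $j\le C\log\Lambda$ with $(7/8)^jP_*\le1/2$, and take $\tau=T/\lambda^j$. By Lemma 2,
$$V(T)\le\tfrac12\lambda^j\{\operatorname{cost}(S)+1\}+\tfrac12T.$$
The optimality of $S$ gives $\tau(|S|-m)\le L_m^*-\operatorname{cost}(S)$. Therefore
$$U\le V(T)+T(|S|-m)\le\lambda^j(L_m^*+1)+\tfrac12U.$$
It follows that $L_m\le2\lambda^j(1+L_m^*)\le\Lambda^{C\log\Lambda}(1+L_m^*)$, which completes the proof of Theorem 2. ∎
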